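# Determining the Error Floor of Random Quasi-Cyclic Codes under a Few Iterations of Bit Flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the decoding failure rate (DFR) of the two-iteration parallel bit-flipping decoder, derived for random regular codes, have been used to size cryptosystems whose codes are quasi-cyclic. We show that the two ensembles have different error floors, and we determine the quasi-cyclic one. Keys are uniformly random and unfiltered, the column weight $v$ and the error weight $t$ are fixed, and the prime circulant size $p$ grows. For odd $v\ge47$ and $t\ge5$, two iterations fail with probability $\Theta(p^{-\lceil (v+1)/4\rceil-1})$ under majority thresholds, and $\Theta(p^{-\lceil (v+1)/4\rceil-3})$ under the best adaptive choice of thresholds not below majority. Random regular codes achieve $O(p^{-(v-1)/2})$. We give the exact leading constants for $v\equiv3\pmod4$, and extend both results to any number of iterations that is small enough relative to $v$. The proofs use no independence assumption.

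We also give finite-length bounds. For nine LEDAcrypt parameter sets with unfiltered keys, five errors defeat every such choice of thresholds with a probability exceeding the published estimates for 65 to 260 errors by factors of at least $2^{9}$ to $2^{69}$. These bounds carry over to the full error weight if the DFR is nondecreasing in the weight, which we do not prove.

**Index Terms.** Quasi-cyclic codes, decoding failure rate, error floor, parallel bit-flipping decoder, weak keys, code-based cryptography.

## I. Introduction

The cryptosystems LEDAcrypt [3] and BIKE [4] decrypt by running a variant of Gallager's bit-flipping algorithm [2] on a secret quasi-cyclic (QC) code. Decoding failures reveal the key [5], so their probability, averaged over keys and errors, must be below $2^{-128}$ at the lowest security category. Such values cannot be simulated, and parameters are chosen from models.

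Annechini, Barenghi and Pelosi [1] give a closed-form model of two parallel iterations on a random $(v,w)$-regular code. They apply it to the QC codes of LEDAcrypt, obtain estimates between $2^{-131}$ and $2^{-350}$, and infer that keys can be shortened by about 20%. They also propose the same decoder for BIKE. Their model sees only the dimensions and weights of the parity-check matrix, and they argue that the known effects of quasi-cyclicity are negligible. This raises the question of how low the DFR of two iterations can be on QC codes, if the thresholds are chosen as well as possible.

Tillich [6] and Santini et al. [7] bound the correction capability of a given code through its column intersections, and a three-iteration model for QC codes appears in [8]. On the side of lower bounds, Sendrier and Vasseur [9] and Baldi et al. [10] study the floor due to codewords of weight $2v$. In particular, [10] shows that the maximum likelihood DFR decays polynomially in the length when the other parameters are fixed, which is the regime we adopt. Near codewords [11] are regarded as the main cause of the floor of iterative decoders [12], [13].

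Weak keys were exhibited by Drucker, Gueron and Kostic [14]. Sendrier and Vasseur [15] generalized them to keys with a frequently repeated distance, and found their contribution to the average DFR of BIKE insignificant. Nosouhi et al. [16] describe how the decoder oscillates between two heavily overlapping columns. Wang, Wang and Wang [17] combine counting and simulation to bound the average DFR of BIKE from below, using keys with clustered supports.

For fixed odd $v$ and fixed $t$, an error contains more than $v/2$ positions of one of these codewords or near codewords with probability $O(p^{-(v-1)/2})$. The same bound holds for two columns sharing more than $v/2$ rows. We know of no earlier lower bound on the DFR with a smaller exponent.

**Contribution.** We show that about $v/4$ coincidences suffice to defeat a few iterations, and that no fewer do. If a circulant block has $m$ disjoint pairs of ones at distance $d$, each of its columns shares $m$ rows with its shift by $d$, and $m$ other rows with its shift by $-d$. Errors in arithmetic progression use both overlaps at once. Keys with a repeated distance are those of [15], and regularly spaced errors were studied in [11]. What is new is the count for their combination, and the proof that it gives the true order of the floor.

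Let $m=\lceil (v+1)/4\rceil$. For $I$ small relative to $v$ and $t\ge2I+1$, the floor exponent after $I$ iterations is exactly $m+I-1$ with majority thresholds. It is exactly $m+2I-1$ with the best thresholds in the range allowed by [1] (Theorems 1 and 2). For $v=71$ and two iterations these exponents are 19 and 21, against at least 35 for regular codes. No formula that is accurate to a constant factor on the regular floor can therefore bound the QC floor from above.

A sufficiently large number of majority iterations restores the exponent $(v-1)/2$ (Theorem 3). Section IV gives explicit bounds for three and five errors at the LEDAcrypt lengths. Except in Proposition 3, keys are unfiltered, as in the ensemble average of [1]. We do not contradict the figures of the LEDAcrypt specification, which rest on a code-specific test of the key.

## II. Preliminaries

**Notation.** Let $p$ be prime, $n_0\ge2$, $n=n_0p$, and let $v\ge5$ be odd. Put
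$$T=\frac{v+1}{2},\qquad m=\lceil T/2\rceil .$$
Then $m<T\le2m\le T+1$, and $T=2m$ exactly when $v\equiv3\pmod4$. In asymptotic statements $n_0,v,t$ and the number $I\ge1$ of iterations are fixed, and $p\to\infty$.

A *key* consists of independent uniform $v$-subsets $\mathbf H_0,\dots,\mathbf H_{n_0-1}$ of $\mathbb Z_p$. Key elements from different blocks are regarded as distinct objects. A *position* is a pair $z=(b,y)$ with *block* $b$ and *coordinate* $y\in\mathbb Z_p$. The column of the parity-check matrix at $z$ has support $y+\mathbf H_b$, so the matrix is $(v,n_0v)$-regular. The error is a uniform set $\mathbf S_0$ of $t$ positions.

The decoder is Algorithm 1 of [1]. Iteration $k$ flips, in parallel, all positions involved in at least $\mathtt{th}_k$ unsatisfied parity checks, where $\mathtt{th}_k\in\{T,\dots,v\}$. Let $\mathbf S_k$ be the set of *discrepancies* between the error and its estimate after $k$ iterations. Decoding *fails* if $\mathbf S_I\ne\emptyset$.

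We write $\mathrm{DFR}^{\rm maj}_I$ for the failure probability when all thresholds equal $T$, and $\mathrm{DFR}^{\rm opt}_I$ for the probability that *every* sequence of thresholds fails. The latter is a lower bound for any rule that selects thresholds from the key and the syndrome.

Given $z=(b,y)$ and a set $\mathbf S$ of positions, call $a\in\mathbf H_b$ *covered* if row $y+a$ involves an odd number of positions of $\mathbf S\setminus\{z\}$. Let $\gamma(z,\mathbf S)$ count the covered elements. The number of unsatisfied checks of $z$ is $\gamma$ if $z\notin\mathbf S$, and $v-\gamma$ otherwise. Hence
$$z\in\mathbf S_k\iff\gamma(z,\mathbf S_{k-1})\ge\begin{cases}\mathtt{th}_k&\text{if }z\notin\mathbf S_{k-1},\\ v-\mathtt{th}_k+1&\text{if }z\in\mathbf S_{k-1}.\end{cases}\tag{1}$$
For any threshold, a new discrepancy needs $\gamma\ge T$, an old one with $\gamma\ge T$ survives, and one with $\gamma=0$ is removed. Under majority thresholds, $z\in\mathbf S_k$ if and only if $\gamma\ge T$.

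For each covered $a$, choose $(b',y')\in\mathbf S\setminus\{z\}$ and $a'\in\mathbf H_{b'}$ with $y+a=y'+a'$, and draw an *arc* $a\to a'$. No arc is a loop. We call $z$ an *average* of $\mathbf S$ if $\ell y=y_1+\dots+y_\ell$ for some $2\le\ell\le v$ and some $(b,y_j)\in\mathbf S\setminus\{z\}$, not necessarily distinct, with $y_j-y\in\mathbf H_b-\mathbf H_b$.

**Lemma 1.** *Either the arcs form a forest with $\gamma(z,\mathbf S)$ edges, or $z$ is an average of $\mathbf S$.*

*Proof.* Out-degrees are at most one, so any cycle is directed, possibly of length two. Its vertices are tails of arcs and therefore lie in $\mathbf H_b$. Summing $a-a'=y'-y$ along the cycle gives the claim. ∎

In Section III we draw the key elements, the error blocks and the error coordinates $x_1,\dots,x_t$ independently and uniformly. The true distribution is obtained by conditioning on the absence of repetitions, an event of probability $1-O(1/p)$. Failures are only counted within this event.

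## III. Decoding Failure Rate in the Floor Regime

For $2\le\ell\le t$ define
$$F_\ell=\frac{v!}{m!\,(v-2m)!}\cdot\frac{t!}{(t-\ell)!}\cdot\frac{p^{-(m+\ell-2)}}{2\,n_0^{\ell-1}} .$$

**Theorem 1 (Optimal thresholds).** *Let $t\ge2I+1$ and $3(m+2I-1)<v$. Then*
$$\mathrm{DFR}^{\rm opt}_I=\Theta\big(p^{-(m+2I-1)}\big).$$
*If $v\equiv3\pmod4$, then $\mathrm{DFR}^{\rm opt}_I=(1+O(1/p))F_{2I+1}$. Both estimates are attained by a rule that depends only on the key and the syndrome.*

**Theorem 2 (Majority thresholds).** *Let $t\ge I+1$ and $2m>I^2+4I+5$. Then*
$$\mathrm{DFR}^{\rm maj}_I=\Theta\big(p^{-(m+I-1)}\big).$$
*If $v\equiv3\pmod4$, then $\mathrm{DFR}^{\rm maj}_I=(1+O(1/p))F_{I+1}$.*

For $I=2$, both conditions on $v$ hold for every odd $v\ge47$. Section III-A constructs the failures. Sections III-B to III-D show that nothing else is more likely.

### A. Errors in Arithmetic Progression

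A *pattern of type* $(\ell,\sigma)$, with $\sigma\in\{1,2\}$, consists of a block $b$, a sequence of $\ell$ distinct error indices, and a set of $m$ disjoint ordered pairs of indices of $\mathbf H_b$. We identify it with the pattern obtained by reversing the sequence and all the pairs.

The pattern *occurs* if, for some $x$ and $d$, its errors are the positions $(b,x+j\sigma d)$ with $0\le j<\ell$, and each of its pairs has the form $(u,u+d)$. This has probability $n_0^{-\ell}p^{-(\ell-2)-m}$. Multiplying by the number of patterns shows that the expected number that occur is exactly $F_\ell$.

**Proposition 1.** *For every $I\ge1$,*
$$\mathrm{DFR}^{\rm opt}_I\ge(1-O(1/p))F_{2I+1}\ \text{ if }t\ge2I+1,\qquad \mathrm{DFR}^{\rm maj}_I\ge(1-O(1/p))F_{I+1}\ \text{ if }t\ge I+1 .$$

*Proof.* Condition on a given pattern, of type $(2I+1,1)$ or $(I+1,2)$ respectively. A *component* is one of its pairs, or any other single key element. The following variables are independent and uniform: $x$, $d$, one element of each component, and the coordinates of the other errors.

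With probability $1-O(1/p)$, these variables satisfy no nontrivial linear equation with integer coefficients below a large constant. Assume this. Then every equation used below holds formally, and there are no repetitions.

No other pattern of the same type occurs. Indeed, only the $m$ chosen pairs have a difference that is formally a combination of error coordinates, and only consecutive errors of the progression differ by $\pm\sigma d$. So the events that we count are disjoint, and it remains to show that decoding fails.

Let $\mathbf S$ consist of errors outside the pattern and of positions in the segment $\{(b,x+jd):0\le j\le2I\}$. An error outside the pattern has $\gamma=0$, since its coordinate is a variable of its own. We claim that
$$\gamma(z,\mathbf S)\ge T\iff z=(b,y)\text{ and both }(b,y\pm d)\in\mathbf S.\tag{2}$$

Suppose that $\gamma(z,\mathbf S)\ge3$, and take any arc $a\to a'$. There is an arc $\tilde a\to\tilde a'$ with $\tilde a$ outside the component of $a$, and
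$$y'+a'-a=\tilde y'+\tilde a'-\tilde a .$$
The variable of the component of $a$ has a nonnegative coefficient on the right. Hence $a'$ lies in that component. So every arc joins the ends of a chosen pair, $z$ is in block $b$, and $y'=y\pm d$. One neighbour accounts for at most $m<T$ arcs, so $\gamma\ge T$ requires both.

Conversely, if both neighbours are in $\mathbf S$, then $z$ lies in the segment. Each of the $2m$ rows $y+u$ and $y+u+d$ then involves exactly one position of $\mathbf S\setminus\{z\}$. This proves (2).

By (1) and (2), $\mathbf S_k$ lies in the segment for all $k\ge1$. For type $(2I+1,1)$, the indices $k\le j\le2I-k$ remain discrepant after $k$ iterations, whatever the thresholds. For type $(I+1,2)$ and majority thresholds, $\mathbf S_k$ has indices $k,k+2,\dots,2I-k$. In both cases $\mathbf S_I\ne\emptyset$. ∎

### B. Counting Coincidences

Let $\mathbf P_0=\{x_1,\dots,x_t\}$. Let $\mathbf P_{k+1}$ consist of all $(y_1+\dots+y_\ell)/\ell$ with $1\le\ell\le v$ and $y_j\in\mathbf P_k$. The set $\mathbf P=\mathbf P_I$ has size $O(1)$ and depends only on the error. We use it to define one event and two ranks.

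- $\mathtt B$ is the event that, for some $y\in\mathbb Z_p$, there is a forest of $T$ edges on the key elements, each edge $\{a,a'\}$ satisfying $a-a'\in\pm(\mathbf P-y)$.
- $\Gamma$ is the graph on the key elements that joins $a$ and $a'$ when $a-a'\in\mathbf P-\mathbf P$. We write $\mathcal R$ for the number of edges of a spanning forest of $\Gamma$.
- A *relation* is a vector $\mathtt c\in\{-v,\dots,v\}^t$ with $\sum_ic_ix_i=0$ in $\mathbb Z_p$. We write $\mathcal Q$ for the dimension of the rational span $W$ of the relations.

Given the error, the differences along the edges of a fixed forest are independent and uniform. Relations that are independent over $\mathbb Q$ stay independent modulo a large $p$. Union bounds therefore give
$$\Pr(\mathtt B)=O(p^{1-T}),\qquad\Pr(\mathcal Q\ge q,\ \mathcal R\ge r)=O(p^{-q-r}).\tag{3}$$

A progression of $\ell$ errors supplies $\ell-2$ independent relations. A family of $s$ disjoint pairs of errors with a common sum supplies $s-1$.

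**Lemma 2.** *Suppose that $\mathtt B$ does not occur. For any thresholds and $1\le k\le I$, the coordinates of $\mathbf S_k$ lie in $\mathbf P_k$, and every $z$ with $\gamma(z,\mathbf S_{k-1})\ge T$ is an average of $\mathbf S_{k-1}$. For such a $z$, and for every $z\in\mathbf S_{k-1}$, all arcs are edges of $\Gamma$ and $\gamma(z,\mathbf S_{k-1})\le2\mathcal R$.*

*Proof.* Use induction on $k$. If $\gamma\ge T$, the arcs cannot form a forest, since that would give $\mathtt B$. By Lemma 1, $z$ is an average, so its coordinate is in $\mathbf P_k$. All new discrepancies are of this kind. An arc has $a-a'=y'-y\in\mathbf P-\mathbf P$, so it is an edge of $\Gamma$. Finally, $\Gamma$ has at most $2\mathcal R$ non-isolated vertices. ∎

In particular, outside $\mathtt B$, a failure under majority thresholds forces $\mathcal R\ge m$.

We will also use the following observation. Suppose that $\{a,a'\}$ is a two-vertex component of $\Gamma$, and that both ends are covered at a position $(b,y)$ as in Lemma 2. The arcs must then be $a\to a'$ and $a'\to a$, so
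$$(b,\,y\pm(a-a'))\in\mathbf S_{k-1}.\tag{4}$$

**Lemma 3.** *Suppose that $T=2m$, that $\mathcal R=m$, that $\mathtt B$ does not occur, and that $(b,y)\in\mathbf S_I$ under majority thresholds.*

1. *Apart from isolated vertices, $\Gamma$ consists of $m$ disjoint edges inside $\mathbf H_b$. If $d_1,\dots,d_m$ are their differences, then all positions $(b,y\pm d_{i_1}\pm\dots\pm d_{i_I})$ are errors.*
2. *Let $d$ be one of the $d_i$. Suppose that, for some $y_0$, every error with a nonzero coefficient in some relation has its coordinate in $\{y_0+jd:|j|\le I\}$. Then $d_i=\pm d$ for all $i$.*

*Proof.* The $2m$ covered elements of $\mathbf H_b$ are non-isolated, and a spanning forest has only $m$ edges. So the non-isolated vertices are exactly these elements, and they form $m$ two-vertex components. All of them are covered at every position of $\mathbf S_1,\dots,\mathbf S_I$. Applying (4) $I$ times proves the first part.

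For the second part, suppose that $d'=d_i\ne\pm d$. For each sign $\varepsilon$, the four distinct errors with coordinates
$$y+\varepsilon(I-1)d\pm d,\qquad y+\varepsilon(I-1)d\pm d'$$
satisfy a relation, so they lie in the given segment. In particular $y\pm Id$ both do, which forces $y=y_0$ for large $p$. Then $(I-1)d\pm d'$ both lie in $\{jd:|j|\le I\}$. This gives $d'\in\{0,\pm d\}$, a contradiction. ∎

### C. Optimal Thresholds

*Proof of Theorem 1.* Let $\kappa=m+2I-1$. Since $3\kappa<v$, we have $\kappa\le T-2$. By (3), at a cost of $O(p^{-\kappa-1})$ we may assume that $\mathtt B$ does not occur and that $\mathcal Q+\mathcal R\le\kappa$.

Suppose that every sequence of thresholds fails. Majority fails, so $\mathcal R\ge m$. Now run the decoder with the constant threshold $2\mathcal R+1$, which lies in $\{T,\dots,v\}$. By Lemma 2 it creates no new discrepancy, so
$$\mathbf S_0\supseteq\mathbf S_1\supseteq\dots\supseteq\mathbf S_I\ne\emptyset .$$
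By (1), each $z\in\mathbf S_k$ has $\gamma(z,\mathbf S_{k-1})\ge v-2\mathcal R>\mathcal R$. Its arcs are too many to form a forest in $\Gamma$, so $z$ is an average of $\mathbf S_{k-1}$.

Let $X_i$ be the image of the $i$-th unit vector in $\mathbb Q^t/W$. If $X_i=X_j$, a bounded nonzero multiple of the difference of the two unit vectors is an integer combination of relations. Then $x_i=x_j$ for large $p$. Hence errors in the same block have distinct images.

Fix a block that meets $\mathbf S_I$, and let $\mathbf Y_k$ be the set of images of the errors of $\mathbf S_k$ in that block. Each point of $\mathbf Y_k$ is a convex combination of other points of $\mathbf Y_{k-1}$. So the convex hull of $\mathbf Y_{k-1}$ has at least two vertices, and none of them belongs to $\mathbf Y_k$. It follows that $|\mathbf Y_1|\ge2I-1$.

The points of $\mathbf Y_1$ are combinations of the vertices of the hull of $\mathbf Y_0$, which lie outside $\mathbf Y_1$. Thus $\mathbb Q^t/W$ is spanned by $t-|\mathbf Y_1|$ vectors, and $\mathcal Q\ge2I-1$. We conclude that
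$$\mathcal R=m,\qquad\mathcal Q=2I-1 .$$
By (3) this has probability $O(p^{-\kappa})$, which matches Proposition 1.

Now let $v=4m-1$, so that the hypothesis reads $m>6I-2$. Lemma 3 applies. If the $d_i$ were distinct up to sign, its first part would give $m$ disjoint pairs of errors with a common sum. Then $\mathcal Q\ge m-1>2I-1$, which is false. So some difference $d$ is shared, up to sign, by two edges.

In the run with threshold $2m+1$, every survivor has at least $2m-1$ covered elements. Hence one of these two edges has both ends covered. By (4), every $(b,y)\in\mathbf S_k$ has $(b,y-d)$, $(b,y)$ and $(b,y+d)$ in $\mathbf S_{k-1}$. So the error contains a progression of length $2I+1$ and step $d$.

The $2I-1$ relations of this progression span $W$. The second part of Lemma 3 then shows that all the $d_i$ equal $\pm d$. Thus a pattern of type $(2I+1,1)$ occurs, which has probability at most $F_{2I+1}$.

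Finally, consider the rule that selects a sequence of thresholds ending with a null syndrome, if there is one. Suppose that a nonempty $\mathbf S_I$ had a null syndrome. Its positions have coordinates in $\mathbf P$ and would have $\gamma(z,\mathbf S_I)=v>2\mathcal R$, which is impossible. So this rule fails with probability $\mathrm{DFR}^{\rm opt}_I+O(p^{-\kappa-1})$. ∎

### D. Majority Thresholds

*Proof of Theorem 2.* Let $\kappa=m+I-1$, so that again $\kappa\le T-2$. As before, assume that $\mathtt B$ does not occur, that $\mathcal Q+\mathcal R\le\kappa$, and that decoding fails. Write $\mathcal R=m+\rho$ with $\rho\ge0$, so that $\mathcal Q\le I-1-\rho$.

Let $g\le\mathcal R$ be the number of two-vertex components of $\Gamma$. A larger component has at most $3/2$ vertices per forest edge. So $\Gamma$ has at most $(3\mathcal R+g)/2$ non-isolated vertices.

Take $z\in\mathbf S_k$ with $1\le k\le I$, and let $f$ be the number of two-vertex components that do not have both ends covered. Then $2m-1\le T\le(3\mathcal R+g)/2-f$, and therefore
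$$f\le2\rho+1,\qquad g-f\ge m-3\rho-2.\tag{5}$$

Suppose that no difference is shared, up to sign, by more than $2\rho+1$ two-vertex components. Apply (4) and (5) to a position of $\mathbf S_1$. We obtain at least $(m-3\rho-2)/(2\rho+1)$ disjoint pairs of errors with a common sum. Their number is at most $\mathcal Q+1\le I-\rho$. Hence
$$m\le(2\rho+1)(I-\rho)+3\rho+2\le\tfrac12(I^2+4I+5),$$
contrary to the hypothesis.

So some difference $d$ is shared by more than $2\rho+1$ components. By (4) and (5), every $(b,y)\in\mathbf S_k$ has both $(b,y\pm d)$ in $\mathbf S_{k-1}$. The error thus contains a progression of length $I+1$ and step $2d$. This gives $\mathcal Q=I-1$ and $\mathcal R=m$, an event of probability $O(p^{-\kappa})$.

If $T=2m$, the relations of the progression span $W$, and Lemma 3 shows that a pattern of type $(I+1,2)$ occurs. This has probability at most $F_{I+1}$. Proposition 1 gives the matching lower bounds. ∎

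### E. On Regular Codes, Further Iterations and Key Rejection

**Proposition 2.** *For a uniformly random $(v,n_0v)$-regular $p\times n$ matrix, one majority iteration fails with probability $O(p^{-(T-1)})$.*

*Proof.* In the configuration model, $k$ prescribed entries are all nonzero with probability $O(p^{-k})$. For fixed degrees, that model has no multiple edge with probability bounded away from zero, and is then uniform [18]. So the same bound holds for a uniform matrix.

Fix the error. A failure requires a position and $T$ of its rows, each involving an error other than that position. There are $O(p^{T+1})$ choices, and each prescribes $2T$ entries. ∎

**Theorem 3.** *For $t\ge1$ there is $I_0=I_0(n_0,v,t)$ such that, for every fixed $I\ge I_0$, the QC ensemble has $\mathrm{DFR}^{\rm maj}_I=\Theta(p^{-(T-1)})$. If $t\ge T-m$, then necessarily $I_0\ge T-m$.*

*Proof.* The last statement follows from Proposition 1.

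The lower bound comes from the oscillation described in [16]. With probability $\Omega(p^{1-T})$, the first error is in block 0, and $T$ prescribed elements of $\mathbf H_1$ are the translates, by a common $d$, of $T$ prescribed elements of $\mathbf H_0$. Take these pairs as components, and assume no further small equation. The argument for (2) shows that $\gamma\ge T$ holds exactly at the twins of discrepancies, where $(0,y)$ and $(1,y-d)$ are twins. So the decoder alternates forever between the errors in blocks 0 and 1 and their twins.

For the upper bound, by (3) it suffices to find $I_0$ such that, for large $p$, decoding succeeds in $I_0$ iterations whenever $\mathtt B$, defined with $I=I_0$, does not occur. Suppose that there is none. By Lemma 2, there is then a sequence of instances with $p,I\to\infty$ and a block $b$ with the following property. The sets $\mathbf Y_0,\dots,\mathbf Y_I$ of coordinates of discrepancies in block $b$ are nonempty, and each point of $\mathbf Y_k$ is an average of $\mathbf Y_{k-1}$.

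Let $\varphi:\mathbb Z^{t+v}\to\mathbb Z_p$ map the unit vectors to the error coordinates and to the elements of $\mathbf H_b$. By the definition of an average, each point of $\mathbf Y_k$ is the image of a vector of $\ell_1$-norm at most $2k+1$. Pass to a diagonal subsequence along which every statement "$\varphi(\mathtt c)=0$" or "$\varphi(\mathtt c)\in\mathbf Y_k$" is eventually constant.

The quotient $G$ of $\mathbb Z^{t+v}$ by the eventually null vectors is torsion-free, because $p\to\infty$. So $G$ is a lattice. Let $\widetilde{\mathbf Y}_k\subset G$ consist of the classes of the vectors of norm at most $2k+1$ that are eventually mapped into $\mathbf Y_k$. These sets are finite and nonempty for all $k$.

Each point of $\widetilde{\mathbf Y}_k$ is a convex combination of other points of $\widetilde{\mathbf Y}_{k-1}$, since one of the finitely many candidate identities holds infinitely often. So the hull of $\widetilde{\mathbf Y}_k$ lies in that of $\widetilde{\mathbf Y}_{k-1}$ and misses its vertices. The number of lattice points in the hull then decreases forever, which is absurd. ∎

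The keys of Proposition 1 have two columns sharing $m$ rows, and are easy to reject. A loose rejection criterion, however, does not restore the exponent of regular codes.

**Proposition 3.** *Let $2\le\lambda\le m$, $k=\lceil m/\lambda\rceil$ and $t\ge2kI+1$. If the key is conditioned on no two columns sharing more than $\lambda$ rows, then $\mathrm{DFR}^{\rm opt}_I=\Omega(p^{-(m+2kI-1)})$.*

*Proof.* Prescribe a progression of $2kI+1$ errors with step $d$. In the same block, prescribe $m$ disjoint pairs with differences among $d,2d,\dots,kd$, each used at most $\lambda$ times. This has probability $\Omega(p^{-(m+2kI-1)})$. Assume no further small equation.

As in the proof of (2), if there are three or more arcs, then all of them join the ends of prescribed pairs. So the key is accepted, and new discrepancies appear only within $k$ steps of old ones along the progression. A discrepancy whose $2k$ nearest neighbours are discrepant has $\gamma=2m$ and survives. The run of errors thus loses at most $k$ positions at each end per iteration. ∎

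For example, $v=135$, $\lambda=6$, $I=2$ and $t\ge25$ give an exponent of at most 57, whereas $T-1=67$.

## IV. Finite-Length Bounds and Numerical Evaluation

### A. Explicit Bounds for Three and Five Errors

Put $h=v-m$ and assume $p>13h$. Let $\mu=7h^2/(p-13h)$, $k=\lceil2m/3\rceil$, $k'=\lceil m/2\rceil$, and
$$\epsilon=n\Big(\frac{24h}{p}\Big)^T+p\,\frac{\mu^k}{k!}+6\,\frac{\mu^{k'}}{k'!},\qquad\eta=(1-\epsilon)\Big(1-\frac{7h}{p}\Big)^h .$$

**Theorem 4.** *Suppose that $\epsilon<1$. For $t=3$ we have $\mathrm{DFR}^{\rm maj}_2\ge\eta F_3$. For $t=5$ we have $\mathrm{DFR}^{\rm opt}_2\ge\eta F_5$.*

*Proof.* A progression of three or five points determines its centre and its step up to sign. So $n(p-1)/2$ of the $\binom nt\le n^t/t!$ errors are progressions within a block. By affine invariance, we may take the error in block 0, with coordinates $\{-2,0,2\}$ or $\{-2,\dots,2\}$.

Consider keys with
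$$\mathbf H_0=\{u_1,u_1+1,\dots,u_m,u_m+1,u_{m+1},\dots,u_h\},$$
where the $u_\alpha$ have pairwise cyclic distance at least 7. There are $p\,(h-1)!\binom{p-6h-1}{h-1}\ge p(p-7h)^{h-1}$ such tuples, and each set arises from $m!\,(v-2m)!$ of them. So $\mathbf H_0$ has this form with probability at least
$$\frac{v!}{m!\,(v-2m)!}\,p^{-m}\Big(1-\frac{7h}{p}\Big)^{h-1}.\tag{6}$$
Condition on this event, and put $\mathbf U=\mathbf H_0+\{-2,\dots,2\}$, so that $|\mathbf U|\le6h$. Call the key *good* if every column, other than those at $(0,j)$ with $|j|\le3$, has fewer than $T$ rows in $\mathbf U$.

We show that the key is good with probability at least $1-\epsilon$. A column of another block violates the condition with probability at most $\binom vT(6h/p)^T\le(24h/p)^T$.

Suppose that a column $(0,y)$ with $y\notin[-3,3]$ violates it. Then at least $m$ indices $\alpha$ admit some $\beta\ne\alpha$ with $y+u_\alpha-u_\beta\in[-3,3]$. Draw one arc $\alpha\to\beta$ for each of them, and delete one arc from each cycle. A cycle of length two requires $2y\in[-6,6]$, which leaves six values of $y$. For those values we obtain a forest with at least $k'$ arcs, and for all others a forest with at least $k$ arcs.

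Given the other elements of the tuple, each $u_\alpha$ is uniform on at least $p-13h$ values. Removing leaves one at a time shows that a given forest of $s$ arcs is present with probability at most $(7/(p-13h))^s$. There are at most $h^{2s}/s!$ such forests. A union bound gives $\epsilon$.

Let the key be good, and let $\mathbf S\subseteq\{(0,j):|j|\le2\}$. By the spacing, a position $(0,j)$ with $|j|\le3$ has $\gamma$ equal to $m$ times the number of its neighbours $(0,j\pm1)$ in $\mathbf S$. Every other position has $\gamma<T$.

So majority decoding maps $\{-2,0,2\}$ to $\{-1,1\}$ and then to $\{0\}$. Starting from $\{-2,\dots,2\}$, any thresholds leave $\{-1,0,1\}$ discrepant after one iteration, and $0$ after two. Multiplying (6) by $1-\epsilon$ and by the fraction of progressions, and using $1-1/p\ge1-7h/p$, proves both bounds. ∎

### B. Numerical Evaluation

Table I covers twelve parameter sets from Table I of [1]. The first three are the category 1 sets on which the 20% size reduction rests. The other nine were designed for DFRs of $2^{-128}$, $2^{-192}$ and $2^{-256}$. In every row $\epsilon<0.01$.

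**Table I.** Base-2 logarithms of two-iteration failure rates for unfiltered keys. The proved bounds come from Theorem 4 and are rounded down. The last two columns evaluate the asymptotic terms at weight $t$, and are not proved bounds at these lengths.

| Cat. | $n_0$ | $p$ | $v$ | $t$ | Estimate of [1], $t$ errors | Proved: majority, 3 errors | Proved: any thresholds, 5 errors | $F_3$ | $F_5$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 23371 | 71 | 130 | −140 | −125 | −151 | −105 | −122 |
| 1 | 3 | 16067 | 79 | 83 | −135 | −124 | −151 | −105 | −123 |
| 1 | 4 | 13397 | 83 | 66 | −131 | −124 | −151 | −105 | −124 |
| 1 | 2 | 28277 | 69 | 129 | −169 | −132 | −159 | −112 | −129 |
| 1 | 3 | 19709 | 79 | 82 | −170 | −130 | −157 | −111 | −130 |
| 1 | 4 | 16229 | 83 | 65 | −166 | −129 | −157 | −111 | −131 |
| 3 | 2 | 52667 | 103 | 195 | −258 | −189 | −218 | −167 | −185 |
| 3 | 3 | 36629 | 115 | 123 | −256 | −190 | −219 | −169 | −189 |
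| 3 | 4 | 30803 | 123 | 98 | −256 | −192 | −222 | −172 | −192 |
| 5 | 2 | 83579 | 135 | 260 | −350 | −251 | −281 | −228 | −246 |
| 5 | 3 | 58171 | 153 | 165 | −347 | −260 | −291 | −238 | −258 |
| 5 | 4 | 48371 | 161 | 131 | −343 | −260 | −290 | −238 | −259 |

In the first three rows, the majority decoder misses the $2^{-128}$ target with only three errors. In the other nine, the bound for five errors and arbitrary thresholds exceeds the estimate for $t$ errors by factors from $2^9$ to $2^{69}$.

For each of these nine sets and every threshold rule, one of two things must therefore hold. Either the estimate is not an upper bound for unfiltered keys, or the decoder fails far less often on $t$ errors than on five. The second alternative runs against the behaviour reported in [1], but we have not excluded it. Doing so requires control of the other discrepancies left by the first iteration at full weight.

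## V. Concluding Remarks

We determined the error floor of a few parallel bit-flipping iterations on random QC codes. Its exponent is about half that of random regular codes, and at two iterations the best choice of thresholds gains only two powers of $p$ over majority. For unfiltered keys, the dominant failures come from a repeated distance in the key together with a short progression of errors, and they are more likely than near codewords. A DFR estimate for regular codes can thus be transferred to a QC cryptosystem only with a separate analysis of its keys.

Two problems remain open: proving the finite-length bounds at the full error weight, and finding the least number of iterations in Theorem 3.
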